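# Sign Changes of Hazard Rate Derivatives under Smoothing: A Schoenberg Theorem for Monic Polynomial Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—A shape feature of a hazard rate $\lambda$ is taken to be an expression $\lambda^{(r)}+Q(\lambda,\ldots,\lambda^{(r-1)})$, where $r\ge1$ and $Q$ is a polynomial. We find all pairs of such a feature and a nondegenerate noise law for which adding independent noise never increases the number of sign changes of the feature. This is required at every noise scale and for every positive reliability function $s$ with $r+1$ bounded continuous derivatives. There are two infinite families, $P(D)s/s$ and $(P(D)s/s)'$, where $P(D)$ is a differential operator with constant coefficients. They admit exactly the Pólya frequency laws. There is one further feature, $\lambda''$, which admits only the normal law. No derivative of order three or more admits any noise. Consequences are obtained for normal-kernel estimators and for confidence bounds under measurement error.**

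## I. Introduction

Decisions on burn-in and preventive replacement depend on the shape of the hazard rate function

$$\lambda(x)=-\frac{s'(x)}{s(x)},\qquad(1)$$

where $s$ is the reliability function. Sign changes of $\lambda'$ separate periods of improvement from periods of wear, and those of $\lambda''$ separate accelerating from decelerating wear.

Fuks and Koshkin [1] proposed to describe an element by the triplet $\{\lambda,\lambda',\lambda''\}$. They estimated it by substituting a kernel-smoothed reliability function into (1) and studied the accuracy at a fixed point. Such results leave open whether a turning point or an inflection belongs to the element or was produced by smoothing. The same question arises when failure times are recorded with error, since kernel smoothing amounts to adding independent noise.

We answer this question for all noise laws and all expressions $\lambda^{(r)}+Q(\lambda,\ldots,\lambda^{(r-1)})$ with $r\ge1$ and polynomial $Q$. For the derivatives themselves, Theorem 1 gives the following.

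| Feature | Nondegenerate noise that adds no sign changes, at any scale and for any smooth lifetime law |
|---|---|
| $\lambda'$ | exactly the Pólya frequency laws |
| $\lambda''$ | exactly the normal laws |
| $\lambda^{(r)}$, $r\ge3$ | none |

The full theorem shows that $\lambda''$ is an isolated exception. Every other admissible feature is a linear differential expression in $s$ divided by $s$, or the derivative of such a ratio.

The corresponding linear problem was solved by Schoenberg [2], [3]. His theory underlies Silverman's theorem on the modes of a density estimate [4] and scale-space inference [5]; for the special role of the normal kernel see [6], [7]. Scale-space inference for hazards [8] uses a convolution estimator. The ratio (1) is nonlinear, and Hall and Van Keilegom [9] calibrate a test by enlarging its bandwidth until it is monotone on an interval.

The sufficiency half of Theorem 1 is close to known results. Increasing hazard rates are preserved by convolution [10], and turning points of ratios are controlled by Glaser's argument [11] and by total positivity [12]. Lemma 1 uses these ideas and the counting of inflections of planar curves familiar from [13]. Under normal smoothing $\lambda$ solves the Burgers equation. Preservation of convexity by this flow was used in [14], and expressions with nonincreasing zero counts belong to the Sturmian theory of parabolic equations [15]. The main contribution here is necessity: the lists of features and of noise laws are complete. We know of no earlier classification of this kind.

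## II. Synthesis of Estimators and Features

Let $Y$ be a random variable, $K(u)=\mathbf P(Y>u)$ and $h>0$. For failure times $X_1,\ldots,X_n$ with reliability function $s$, put

$$s_{n,h}(x)=\frac1n\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right),\qquad s_h(x)=\mathbf E\,s_{n,h}(x)=\mathbf E\,s(x-hY).$$

Thus $s_h$ is the reliability function of $X+hY$ for independent $X$ and $Y$. Hazard rates carry the same indices as their reliability functions. For smooth $K$, the functions $\lambda_{n,h},\lambda'_{n,h},\lambda''_{n,h}$ are the estimators (4)–(6) of [1].

Denote by $\mathcal S_r$ the class of reliability functions that are positive on $\mathbb R$ and have $r+1$ bounded continuous derivatives. Its subclass $\mathcal S_r^+$ consists of those with $s=1$ on $(-\infty,0]$. If $s\in\mathcal S_r$, then $s_h\in\mathcal S_r$, and smoothing commutes with $D=d/dx$.

Let $Z(g)$ be the number of sign changes of $g$ on $\mathbb R$, zeros being ignored. We shall often use the fact that

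$$g_m\to g\ \text{pointwise}\quad\Longrightarrow\quad Z(g)\le\liminf Z(g_m).\qquad(2)$$

**Definition.** *A feature of order $r\ge1$ is an expression*

$$G[\lambda]=\lambda^{(r)}+Q(\lambda,\lambda',\ldots,\lambda^{(r-1)}),$$

*where $Q$ is a polynomial with constant real coefficients. The variable $Y$ diminishes $G$ if*

$$Z(G[\lambda_h])\le Z(G[\lambda])\qquad(3)$$

*for all $s\in\mathcal S_r^+$ and all $h>0$.*

Since $s^{(j)}/s$ is a polynomial in $\lambda,\ldots,\lambda^{(j-1)}$, a monic real polynomial $P$ defines features of two types:

$$\text{type I: }-\frac{P(D)s}{s},\ \ \deg P=r+1;\qquad\text{type II: }-\left(\frac{P(D)s}{s}\right)',\ \ \deg P=r.$$

For example, $\lambda'$ is of type II. For $r=2$ the two types are

$$\lambda''-3\lambda\lambda'+\lambda^3+a(\lambda'-\lambda^2)+b\lambda+c,\qquad\lambda''-2\lambda\lambda'+a\lambda',$$

so $\lambda''$ is of neither type.

A nondegenerate $Y$ has a *Pólya frequency* (PF) law if it is distributed as

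$$c+\theta_0\eta+\sum_{i\ge1}\theta_i(\xi_i-1),\qquad\sum_{i\ge0}\theta_i^2<\infty.\qquad(4)$$

Here $c$ and the $\theta_i$ are real, $\eta$ is standard normal, the $\xi_i$ are standard exponential, and all are independent. The normal, Laplace and logistic laws are examples. A PF law has finite moments of all orders, and its fourth cumulant is $6\sum_{i\ge1}\theta_i^4$.

**Schoenberg's theorem** [2], [3]. *A nondegenerate $Y$ satisfies $Z(\mathbf Eg(\cdot-Y))\le Z(g)$ for all bounded continuous $g$ if and only if its law is PF.*

## III. Features That Survive Smoothing

**Theorem 1.** *Let $G$ be a feature of order $r\ge1$ and let $Y$ be any nondegenerate random variable. Then $Y$ diminishes $G$ if and only if one of the following holds:*

1) *$G$ is of type I or II, and the law of $Y$ is PF;*

2) *$G=\lambda''$, and the law of $Y$ is normal.*

*In both cases (3) holds for all $s\in\mathcal S_r$.*

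Sufficiency is proved in this section and necessity in the next two. We begin with one exponential summand of (4).

**Lemma 1.** *Let $s>0$, and let $s,su,sv$ be continuously differentiable and grow, with their derivatives, at most linearly. For $\theta\ne0$ put*

$$Ag(x)=\mathbf Eg(x-\theta\xi_1),\qquad\tilde u=\frac{A(su)}{As},\qquad\tilde v=\frac{A(sv)}{As}.$$

*Then:*

a) $Z(\tilde u')\le Z(u')$;

b) *if the second derivatives satisfy the same conditions, $\theta>0$ and $u'>0$, then $\tilde u'>0$ and*

$$Z(\tilde u'\tilde v''-\tilde u''\tilde v')\le Z(u'v''-u''v').$$

**Proof.** We use a form of Rolle's theorem. Suppose that $\Phi'$ has the sign of $\psi$ everywhere, and that whenever $\Phi(x)\ne0$, the function $\psi$ takes the sign of $\Phi(x)$ somewhere to the left of $x$. Then $Z(\Phi)\le Z(\psi)$. Indeed, if $\Phi$ alternates at $x_0<\cdots<x_m$, then $\psi$ takes the sign of $\Phi(x_0)$ before $x_0$ and the sign of $\Phi(x_i)$ in $(x_{i-1},x_i)$.

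By reflection we may assume $\theta>0$. Put

$$w(y)=s(y)e^{y/\theta},\quad W(x)=\int_{-\infty}^xw,\quad\Phi_u(x)=\int_{-\infty}^x(u(x)-u(y))w(y)\,dy.$$

Since $\tilde u(x)=W(x)^{-1}\int_{-\infty}^xuw$, we have

$$\tilde u'=w\Phi_u/W^2,\qquad\Phi_u'=u'W.$$

If $\Phi_u(x)\ne0$, then $u(x)-u(y)$ has the sign of $\Phi_u(x)$ for some $y<x$, and so does $u'$ at an intermediate point. This proves a).

In b) we have $\Phi_u>0$, hence $\tilde u'>0$. Put $\rho=v'/u'$ and

$$\Psi(x)=\rho(x)\Phi_u(x)-\Phi_v(x)=\int_{-\infty}^x\int_y^x(\rho(x)-\rho(z))u'(z)\,dz\,w(y)\,dy.$$

Then

$$(\tilde v'/\tilde u')'=(\Phi_v/\Phi_u)'=u'W\Psi/\Phi_u^2,\qquad\Psi'=\rho'\Phi_u.$$

If $\Psi(x)\ne0$, the double integral shows that $\rho'$ takes the sign of $\Psi(x)$ before $x$. Hence $Z((\tilde v'/\tilde u')')\le Z((v'/u')')$, which is b). ∎

**Proof of sufficiency in Theorem 1.** For type I, apply Schoenberg's theorem to $g=P(D)s$.

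For type II, put $u=P(D)s/s$. Repeated use of Lemma 1a gives (3) when the noise is a constant plus a finite linear combination of the $\xi_i$. By (4) and the central limit theorem, $hY$ is a weak limit of such variables. The smoothed derivatives of $s$ up to order $r+1$ converge pointwise, and (2) applies.

For $G=\lambda''$ we may take $Y=\eta$. Apply Lemma 1b $m$ times with $\theta=h/\sqrt m$, starting from $u(x)=x$ and $v=\lambda$, and then center the noise. Initially $u'v''-u''v'=\lambda''$. As $m\to\infty$, the centered noise converges in law to $h\eta$ and has constant variance, so expectations of continuous functions of linear growth converge. The limiting pair is $v=\lambda_h$ and

$$u(x)=\frac{\mathbf E[(x-h\eta)s(x-h\eta)]}{s_h(x)}=x-h^2\lambda_h(x),$$

by integration by parts. For this pair

$$u'v''-u''v'=(1-h^2\lambda_h')\lambda_h''+h^2\lambda_h''\lambda_h'=\lambda_h''.$$

Now (2) gives (3). ∎

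## IV. Necessary Conditions

We first construct lifetimes on which $G$ can be prescribed in a window, at a bounded cost in sign changes elsewhere.

**Lemma 2.** *Fix a feature $G$ of order $r$ and real numbers $y_0>0,y_1,\ldots,y_{r-1}$. There exist an interval $I=[1-\delta,1+\delta]$, a constant $C$ and a function $s^0\in\mathcal S_r^+$, infinitely differentiable on $I$, such that $G[\lambda^0]=0$ on $I$ and $D^j\lambda^0(1)=y_j$ for $j<r$.*

*Moreover, to each continuous $\gamma$ supported in $I$ with sufficiently small $\|\gamma\|_1$ there corresponds $s^\gamma\in\mathcal S_r^+$ such that:*

a) *$G[\lambda^\gamma]=\gamma$ on $I$, and $Z(G[\lambda^\gamma])\le Z(\gamma)+C$;*

b) *the functions $D^j(s^\gamma-s^0)$, $j\le r$, and $D^{r+1}(s^\gamma-s^0)+s^\gamma\gamma$ are $O(\|\gamma\|_1)$ uniformly on $\mathbb R$;*

c) *for fixed $\gamma$, the quotient $(s^{\varepsilon\gamma}-s^0)/\varepsilon$ converges as $\varepsilon\to0$, uniformly on $\mathbb R$ together with $r+1$ derivatives.*

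**Proof.** Let $\gamma_0(x)=\operatorname{dist}(x,I)$. For small $\delta<1/4$, the differential equation $G[\lambda^0]=\gamma_0$ with the given initial values has a positive solution on $J=[1-3\delta,1+3\delta]$.

Extend it to a nonnegative $C^r$ function that vanishes on $(-\infty,0]$, equals 1 for large $x$, and consists of finitely many polynomial pieces outside $J$. For this, multiply the Taylor polynomials at the ends of $J$ by spline cutoffs, and add a spline rising from 0 to 1 farther to the right. Then $G[\lambda^0]$ is piecewise polynomial outside $J$, so $Z(G[\lambda^0])<\infty$.

Let $\mu$ solve $G[\mu]=\gamma_0+\gamma$ on $J$ and coincide with $\lambda^0$ to the left of $I$. By Gronwall's inequality it exists for small $\|\gamma\|_1$, and $D^j(\mu-\lambda^0)=O(\|\gamma\|_1)$ for $j<r$. The equation then gives $D^r(\mu-\lambda^0)=\gamma+O(\|\gamma\|_1)$.

Take a smooth $\chi$ equal to 1 up to $1+2\delta$ and to 0 from $1+3\delta$ on. Put $\lambda^\gamma=\lambda^0+\chi(\mu-\lambda^0)$ on $J$ and $\lambda^\gamma=\lambda^0$ elsewhere. On $[1+2\delta,1+3\delta]$ we have $G[\lambda^\gamma]=\gamma_0+O(\|\gamma\|_1)>0$. Thus the sign of $G$ is unchanged outside $I$, and a) holds with $C=Z(G[\lambda^0])+2$.

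The factor $s^\gamma/s^0=\exp(-\int_0^x(\lambda^\gamma-\lambda^0))$ is constant on each side of $J$. Hence b) follows from the estimates for $\mu$, and c) from the differentiable dependence of $\mu$ on $\varepsilon$. ∎

**Lemma 3.** *If a nondegenerate $Y$ diminishes some feature, then its law is PF.*

**Proof.** Let $g$ be continuous with compact support, and write $g^*(y)=\mathbf Eg(y-Y)$. Take $\gamma(x)=g((x-1)/h)$ in Lemma 2, so that $\|\gamma\|_1=O(h)$. By Lemma 2b and dominated convergence, as $h\to0$,

$$D^js^\gamma_h(1+hy)\to D^js^0(1),\quad j\le r,$$

$$D^{r+1}s^\gamma_h(1+hy)\to D^{r+1}s^0(1)-s^0(1)g^*(y).$$

The highest derivative enters $G$ only through $-s^{(r+1)}/s$, and $G[\lambda^0](1)=0$. Therefore $G[\lambda_h^\gamma](1+hy)\to g^*(y)$. By (2), (3) and Lemma 2a,

$$Z(g^*)\le Z(g)+C,\qquad(5)$$

with $C$ independent of $g$.

Suppose that $Z(g)=m<\infty$ and $Z(g^*)\ge m+1$. Add $N$ widely separated translates of $\pm g$, choosing the signs so that no sign change occurs between consecutive copies. The sum has $Nm$ sign changes. Since $g^*$ vanishes at infinity, the transform of the sum has at least $N(m+1)$ sign changes when the separation is large. For $N>C$ this contradicts (5).

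Hence $Z(g^*)\le Z(g)$. Nonnegative cutoffs and (2) extend this to all bounded continuous $g$, and Schoenberg's theorem applies. ∎

**Lemma 4.** *Assume that:*

1) *$Y$ diminishes $G$, and $s^0$ is given by Lemma 2;*

2) *for some $m\ge1$, $h^{-m}G[\lambda_h^0]$ converges pointwise in the interior of $I$ to a continuous function $R$ as $h\to0$.*

*Then $R(1)=0$.*

**Proof.** Write $G[\lambda]=\Gamma(\mathbf s)$, where $\mathbf s=(s,s',\ldots,s^{(r+1)})$. Fix $\gamma$ and let $\dot s$ be the limit in Lemma 2c. Differentiating $G[\lambda^{\varepsilon\gamma}]=\varepsilon\gamma$ at $\varepsilon=0$ gives $\nabla\Gamma(\mathbf s^0)\cdot\dot{\mathbf s}=\gamma$ on $I$.

Smoothing does not increase the uniform norm, and $\dot{\mathbf s}$ is bounded and continuous. Thus $\mathbf s_h^{\varepsilon\gamma}-\mathbf s_h^0=\varepsilon(\dot{\mathbf s}+o(1))$ pointwise as $(\varepsilon,h)\to(0,0)$. By the mean value theorem,

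$$G[\lambda_h^{\varepsilon\gamma}](x)=G[\lambda_h^0](x)+\varepsilon\gamma(x)+o(\varepsilon),\qquad x\in I.\qquad(6)$$

Suppose that $R(1)\ne0$. Choose $x_1<\cdots<x_{C+2}$ in the interior of $I$ at which $R$ has the sign of $R(1)$. Choose $\gamma$ with $Z(\gamma)=0$ such that $\gamma(x_i)=0$ for odd $i$ and $\gamma(x_i)=-2R(x_i)$ for even $i$. For $\varepsilon=h^m$ and small $h$, the left side of (6) alternates at these points, so it has at least $C+1$ sign changes. But $Z(G[\lambda^{\varepsilon\gamma}])\le C$, contrary to (3). ∎

We now turn Lemma 4 into an algebraic identity. Regard $S_j=s^{(j)}$ as independent variables. On the ring $\mathcal R=\mathbb R[S_0^{\pm1},S_1,S_2,\ldots]$ define derivations by $DS_j=S_{j+1}$ and $TS_j=S_{j+2}$, and put

$$B=D^2-T=\sum_{i,j}S_{i+1}S_{j+1}\frac{\partial^2}{\partial S_i\partial S_j}.$$

With $k=r+1$, we can write

$$U=-S_0G=S_k-F(S_0,\ldots,S_{k-1}),$$

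where $F\in\mathcal R$ is homogeneous of degree one.

Let $Y$ be PF with variance $\sigma^2$. A shift of $Y$ only translates $s_h$, so assume $\mathbf EY=0$. In the interior of $I$, Taylor's formula gives

$$D^js_h^0=D^js^0+\tfrac12\sigma^2h^2D^{j+2}s^0+o(h^2),\qquad j\le k.$$

Along $s^0$ we have $U=D^2U=0$ there, and so $TU=-BU$. Consequently

$$h^{-2}G[\lambda_h^0]\to R=\frac{\sigma^2BU}{2S_0},\qquad(7)$$

the right side being evaluated along $s^0$.

If $Y$ diminishes $G$, Lemma 4 gives $R(1)=0$ for every choice of $y_0,\ldots,y_{r-1}$. The corresponding vectors $(S_1/S_0,\ldots,S_r/S_0)$ fill an open set. By homogeneity, $BU$ vanishes identically when $S_k$ is replaced by $F$. Division by $S_k-F$ yields

$$BU=-VU\quad\text{for some }V\in\mathcal R,\qquad(8)$$

and $V$ is homogeneous of degree zero.

## V. Classification of Features

We solve (8) with the symbolic calculus of Gel'fand and Dikii [16], which was used to classify integrable evolution equations in [17].

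**Lemma 5.** *A feature satisfying (8) is of type I, of type II, or equal to $\lambda''$.*

**Proof.** Write $U=S_0^{1-d}H$, where $H$ is a homogeneous polynomial of degree $d\ge1$ not divisible by $S_0$. It contains $S_0^{d-1}S_k$ with coefficient 1. If $d=1$, then $G$ is of type I. Assume from now on that $d\ge2$.

*Step 1: a polynomial identity.* The rule $B(fg)=fBg+gBf+2Df\,Dg$ turns (8) into

$$S_0BH-2(d-1)S_1DH+LH=0,\qquad(9)$$

where $L=S_0V+d(d-1)S_1^2/S_0$. By (9), $LH$ is a polynomial. Since $S_0$ does not divide $H$, the element $L$ is a polynomial too. It is homogeneous of degree one, so $L=\sum l_jS_j$.

*Step 2: symbols.* The symbol $\hat H(z_1,\ldots,z_d)$ is the coefficient of $t_1\cdots t_d$ after the substitution $S_j=\sum_it_iz_i^j$ in $H$. Thus $S_{j_1}\cdots S_{j_d}$ has symbol $\sum_\pi z_{\pi(1)}^{j_1}\cdots z_{\pi(d)}^{j_d}$, summed over permutations. This is a linear bijection from forms of degree $d$ onto symmetric polynomials in $d$ variables.

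Let $e_1,e_2$ be the elementary symmetric polynomials. Then $D$ and $B$ act on symbols as multiplication by $e_1$ and $2e_2$. For $z=(z_0,\ldots,z_d)$, let $z^{(i)}$ be $z$ with $z_i$ omitted. The symbol of $S_jH$ is $\sum_iz_i^j\hat H(z^{(i)})$. Hence (9) becomes

$$\sum_{i=0}^d\,[2c_i(z)+q(z_i)]\,\hat H(z^{(i)})=0,$$

where $q(t)=\sum l_jt^j-d(d-1)t^2$ and

$$c_i(z)=e_2(z^{(i)})-(d-1)z_ie_1(z^{(i)})+\binom d2z_i^2=e_2\big((z_j-z_i)_{j\ne i}\big).$$

Fix $b$ and substitute $z_j=b+w_j$. The $c_i$ are quadratic forms in $w$. Let $M$ be the nonzero homogeneous part of lowest degree in $\hat H(b+w_1,\ldots,b+w_d)$. The terms of that degree give $q(b)\sum_iM(w^{(i)})=0$. The sum is the symbol of $S_0$ times a nonzero form, so $q(b)=0$. As $b$ is arbitrary,

$$\sum_{i=0}^dc_i(z)\hat H(z^{(i)})=0.\qquad(10)$$

*Step 3: a recursion.* Taking $z=(a,b,\ldots,b)$ with $a\ne b$ in (10) gives

$$\hat H(b,\ldots,b)=0.\qquad(11)$$

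Put $H_j(a_1,\ldots,a_j)=\hat H(a_1,\ldots,a_j,0,\ldots,0)$ and $\varphi=H_1$. By (11), $\varphi(0)=0$. For $2\le j\le d$, substitute into (10) the vector $a=(a_1,\ldots,a_j)$ followed by zeros. We obtain

$$(d+1-j)\,e_2(a)H_j(a)=-\sum_{i=1}^j\Big[e_2(a^{(i)})-(d-1)a_ie_1(a^{(i)})+\binom d2a_i^2\Big]H_{j-1}(a^{(i)}).\qquad(12)$$

For $j=2$ this reads

$$H_2(a,b)=\Big(1-\frac{d\,b}{2a}\Big)\varphi(a)+\Big(1-\frac{d\,a}{2b}\Big)\varphi(b).\qquad(13)$$

*Step 4: the case $d=2$.* Put $P(a)=\varphi(a)/a$. Then (13) says that $\hat H(a,b)=(a-b)(P(a)-P(b))$. This is the symbol of $s\,(P(D)s)'-s'P(D)s$. Therefore $G=-H/S_0^2$ is of type II.

*Step 5: the case $d\ge3$.* Use (12) with $j=3$ and $a=(2t,2t,-t)$. Here $e_2(a)=0$, so

$$4d(d-2)H_2(2t,-t)+\tfrac12d(d+7)H_2(2t,2t)=0.$$

By (13),

$$H_2(2t,-t)=(1+d/4)\varphi(2t)+(1+d)\varphi(-t),\qquad H_2(2t,2t)=(2-d)\varphi(2t).$$

Substitution gives

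$$\tfrac12d(d-2)(d+1)\,[\varphi(2t)+8\varphi(-t)]=0.$$

The number $2^j+8(-1)^j$ vanishes only for $j=3$. Hence $\varphi$ is a multiple of $t^3$.

By induction in (12), $\hat H=H_d$ is homogeneous of degree 3. That is, the indices in every monomial of $H$ add up to 3. Some monomial does not contain $S_0$, so $d\le3$. Thus $d=k=3$ and

$$H=S_0^2S_3+\alpha S_0S_1S_2+\beta S_1^3.$$

For this form, $\varphi(a)=2a^3$ and $H_2(a,b)=2(a^3+b^3)+\alpha(a^2b+ab^2)$. Formula (13) gives $\alpha=-3$, and (11) gives $\beta=2$. So $G=-H/S_0^3=-(\log s)'''=\lambda''$. ∎

**Proof of necessity in Theorem 1.** Let $Y$ diminish $G$. By Lemma 3 its law is PF. Hence (8) holds, and Lemma 5 applies. It remains to show that $Y$ is normal when $G=\lambda''$.

Take $y_0=y_1=1$ in Lemma 2, so that $\lambda^0(x)=x$ and $s^0(x)=c\,e^{-x^2/2}$ on $I$. Both $s^0$ and $e^{-x^2/2}$ have three bounded derivatives, and $Y$ has all moments. Hence, at interior points of $I$,

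$$s_h^0(x)=c\,e^{-x^2/2}\,\mathbf Ee^{hxY-h^2Y^2/2}+O(h^5),$$

and this relation may be differentiated three times.

The third derivative in $x$ of the logarithm of the expectation is $h^3$ times the third cumulant of $Y$ under the law tilted by $e^{hxY-h^2Y^2/2}$. The exponent is at most $x^2/2$, so

$$\mathbf E[Y^je^{hxY-h^2Y^2/2}]=\mathbf EY^j+hx\,\mathbf EY^{j+1}+O(h^2).$$

Writing $\kappa_j$ for the cumulants of $Y$, we obtain

$$(\lambda_h^0)''(x)=-\kappa_3h^3-\kappa_4xh^4+O(h^5).$$

Lemma 4 with $m=3$ gives $\kappa_3=0$, and then with $m=4$ it gives $\kappa_4=0$. Thus $\theta_i=0$ for all $i\ge1$ in (4). ∎

The feature $\lambda^{(r)}$ contains the term $\pm r!\,(S_1/S_0)^{r+1}$, so it has $d=r+1$. Types I and II have $d=1$ and $d=2$. This proves the table in Section I.

## VI. Dependence on the Bandwidth

In this section $Y$ is standard normal. We say that zeros of $G[\lambda_{n,h}](x)$ are *born* in a rectangle $[a,b]\times[h_1,h_2]$, $h_1>0$, if the function changes sign on the side $h=h_2$ and has no zero on the other three sides.

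**Theorem 2.** *Let the kernel be normal and let $G$ be a feature.*

1) *If $G$ is of type I or II, or $G=\lambda''$, then for every sample $Z(G[\lambda_{n,h}])$ is nonincreasing in $h$, and zeros are born in no rectangle.*

2) *For any other $G$, there exist $s\in\mathcal S_r^+$ and a rectangle such that, for independent observations from $s$, almost surely zeros are born in that rectangle for all large $n$.*

**Proof.** 1) We have $s_{n,h_1}\in\mathcal S_r$, and $s_{n,h_2}$ is obtained from it by adding normal noise of variance $h_2^2-h_1^2$. Theorem 1 gives the monotonicity.

It also follows that (8) holds. With $t=h^2$, the function $s_{n,h}$ solves $\partial_ts=\frac12\partial_x^2s$, so

$$\partial_tU=\tfrac12TU=\tfrac12(\partial_x^2U+VU).$$

The coefficient $V$ is bounded on every rectangle, and the maximum principle excludes a birth.

2) By Lemma 5, identity (8) fails. So the initial values in Lemma 2 can be chosen with $R(1)\ne0$ in (7). Suppose $R>0$ on an interval $[a,b]$ in the interior of $I$, with $a<1<b$; the other sign is treated in the same way. Choose $\gamma<0$ on $[a,b]$, with $\gamma=-2R$ at $a$ and $b$, and $\gamma(1)=-R(1)/2$. By (6) and (7), at these three points

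$$G[\lambda_h^{\varepsilon\gamma}]=\varepsilon\gamma+h^2R+o(\varepsilon),$$

uniformly in $0<h\le\sqrt\varepsilon$.

Fix a small $\varepsilon$, and put $s=s^{\varepsilon\gamma}$ and $h_2=\sqrt\varepsilon$. Then $G[\lambda_h]$ is negative at $a$ and $b$ for all $h\le h_2$, and $G[\lambda_{h_2}](1)>0$. For small $h_1$, the function $G[\lambda_{h_1}]$ is negative on $[a,b]$, since it tends uniformly to $\varepsilon\gamma$ there as $h_1\to0$.

By the Glivenko–Cantelli theorem, $s_{n,h}$ and each of its derivatives converge almost surely to those of $s_h$, uniformly on the rectangle. The strict inequalities therefore hold for the estimator when $n$ is large. ∎

**Theorem 3.** *For the normal kernel, any $n$ distinct observations and any $h>0$,*

$$Z(\lambda_{n,h}'')\le2n-2.$$

*Equality holds for all sufficiently small $h$.*

**Proof.** Let $X_{(1)}<\cdots<X_{(n)}$ be the ordered sample, and let $p(x)=\frac{35}{32}(1-x^2)_+^3$. The function $p''$ has the sign pattern $+,-,+$. For small $\varepsilon$, consider the hazard rate

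$$\frac1\varepsilon\sum_{i<n}p\Big(\frac{x-X_{(i)}}\varepsilon\Big)\log\frac{n-i+1}{n-i}+\frac1\varepsilon(x-X_{(n)})_+^3.$$

Its second derivative has $2n-2$ sign changes. Its reliability function lies in $\mathcal S_2$ and tends almost everywhere to the empirical one as $\varepsilon\to0$. After normal smoothing all derivatives converge, so Theorem 1 and (2) give the bound.

As $h\to0$, the estimator $\lambda_{n,h}$ tends to infinity at the observations and to zero at all other points below $X_{(n)}$. Take the observations, one point in each gap between them, and two points below $X_{(1)}$. For small $h$, the $2n$ successive chord slopes alternately rise and fall. Two applications of the mean value theorem give $2n-2$ sign changes of $\lambda_{n,h}''$. ∎

For $n=1$ this recovers the convexity of the normal hazard rate, proved by Sampford [18].

## VII. Interval Estimator

Following Donoho [19], one obtains a lower confidence bound for a number of sign changes by minimizing it over a confidence band. Theorem 1 determines which measurement errors this bound can ignore.

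Let $s_{n,emp}$ be the empirical reliability function of the recorded values $X_i+hY_i$. All variables are independent, the $X_i$ have reliability function $s$, and the $Y_i$ are copies of $Y$. For $0<\alpha<1$ put

$$N_n=\min\Big\{Z(\lambda_*^{(r)}):\ s_*\in\mathcal S_r,\ \sup_x|s_*(x)-s_{n,emp}(x)|\le\sqrt{\tfrac{\log(2/\alpha)}{2n}}\Big\},$$

and put $N_n=0$ if the set is empty. This statistic uses neither $h$ nor the law of $Y$.

**Theorem 4.** *Let $Y$ be nondegenerate and $r\ge1$.*

1) *If $r=1$ and $Y$ is PF, or $r=2$ and $Y$ is normal, then for all $s\in\mathcal S_r$, $h>0$ and $n$,*

$$\mathbf P\{N_n\le Z(\lambda^{(r)})\}\ge1-\alpha.$$

2) *In every other case there exist $s\in\mathcal S_r^+$ and $h>0$ for which this probability tends to zero as $n\to\infty$.*

**Proof.** Massart's inequality [20] states that $\mathbf P\{\sup|s_{n,emp}-s_h|>\varepsilon\}\le2e^{-2n\varepsilon^2}$. So the band contains $s_h$ with probability at least $1-\alpha$. On this event $N_n\le Z(\lambda_h^{(r)})$, and Theorem 1 gives 1).

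In case 2), Theorem 1 provides $s$ and $h$ with $m=Z(\lambda^{(r)})<Z(\lambda_h^{(r)})$. Choose $m+2$ disjoint intervals on which $\lambda_h^{(r)}$ has alternating strict signs, and $r+2$ nodes in each. The divided differences of $-\log s_h$ of order $r+1$ on these groups of nodes alternate in sign.

The same is true for every $s_*\in\mathcal S_r$ sufficiently close to $s_h$ in the uniform norm, and then $Z(\lambda_*^{(r)})\ge m+1$. Almost surely, for large $n$, all members of the band are this close. The band is also nonempty, because $s_{n,emp}$ has jumps $1/n$ and can be smoothed with a very small normal bandwidth. Hence $N_n\ge m+1$ eventually. ∎

## VIII. Conclusion

The results can be summarized as follows.

1. Among monic polynomial features of a hazard rate, those diminished at all scales by some nondegenerate noise are types I and II and the single feature $\lambda''$. The admissible noise laws are the PF laws for the two families and the normal laws for $\lambda''$.

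2. The triplet $\{\lambda,\lambda',\lambda''\}$ ends at the last derivative whose sign changes are protected under smoothing. With the normal kernel, the numbers of turning points and of inflection points of the plug-in estimator are nonincreasing in the bandwidth for every sample. For each higher derivative, zeros can be born.

3. The lower confidence bound of Section VII for the number of turning points remains valid under an unknown PF measurement error. The bound for inflection points remains valid for all smooth lifetime laws and all error scales only when the error, if nondegenerate, is normal.

All counts are taken over the whole line. Expressions that are not monic polynomials, such as $(\log\lambda)''$ or $(1/\lambda)''$, and expressions depending explicitly on $x$ or $h$, are not classified here.

## References

[1] Fuks, I., Koshkin, G.: Smooth Kernel Estimators of the Hazard Rate Function and its First and Second Derivatives. IEEE conference proceedings, ISBN 978-1-4673-8861-0 (2016)

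[2] Schoenberg, I.J.: On Pólya frequency functions. II. Variation-diminishing integral operators of the convolution type. Acta Sci. Math. (Szeged). 12, 97–106 (1950)

[3] Schoenberg, I.J.: On Pólya frequency functions. I. The totally positive functions and their Laplace transforms. J. Analyse Math. 1, 331–374 (1951)

[4] Silverman, B.W.: Using kernel density estimates to investigate multimodality. J. R. Statist. Soc. B. 43, 97–99 (1981)

[5] Chaudhuri, P., Marron, J.S.: Scale space view of curve estimation. Ann. Statist. 28, 2, 408–428 (2000)

[6] Babaud, J., Witkin, A.P., Baudin, M., Duda, R.O.: Uniqueness of the Gaussian kernel for scale-space filtering. IEEE Trans. Pattern Anal. Mach. Intell. 8, 26–33 (1986)

[7] Hall, P., Minnotte, M.C., Zhang, C.: Bump hunting with non-Gaussian kernels. Ann. Statist. 32, 5, 2124–2141 (2004)

[8] Jiang, J., Marron, J.S.: SiZer for censored density and hazard estimation. arXiv:0806.1578 (2008)

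[9] Hall, P., Van Keilegom, I.: Testing for monotone increasing hazard rate. Ann. Statist. 33, 3, 1109–1137 (2005)

[10] Barlow, R.E., Marshall, A.W., Proschan, F.: Properties of probability distributions with monotone hazard rate. Ann. Math. Statist. 34, 375–389 (1963)

[11] Glaser, R.E.: Bathtub and related failure rate characterizations. J. Am. Statist. Assoc. 75, 667–672 (1980)

[12] Karlin, S.: Total Positivity, Vol. I. Stanford University Press, Stanford (1968)

[13] Goodman, T.N.T.: Inflections on curves in two and three dimensions. Comput. Aided Geom. Design. 8, 37–50 (1991)

[14] Ellis, R.S., Newman, C.M.: Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability. Trans. Amer. Math. Soc. 237, 83–99 (1978)

[15] Galaktionov, V.A.: Geometric Sturmian Theory of Nonlinear Parabolic Equations and Applications. Chapman & Hall/CRC, Boca Raton (2004)

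[16] Gel'fand, I.M., Dikii, L.A.: Asymptotic behaviour of the resolvent of Sturm–Liouville equations and the algebra of the Korteweg–de Vries equations. Russian Math. Surveys. 30, 5, 77–113 (1975)

[17] Sanders, J.A., Wang, J.P.: On the integrability of homogeneous scalar evolution equations. J. Differential Equations. 147, 410–434 (1998)

[18] Sampford, M.R.: Some inequalities on Mill's ratio and related functions. Ann. Math. Statist. 24, 130–132 (1953)

[19] Donoho, D.L.: One-sided inference about functionals of a density. Ann. Statist. 16, 1390–1420 (1988)

[20] Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1269–1283 (1990)
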